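# Subexponential Method for Approximately Solving Dense Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic method for the approximate global solution of linear programs with linear complementarity constraints and bounded variables. The constraint matrix may be dense. The point returned satisfies complementarity exactly. It satisfies the linear constraints, and is optimal, up to a relative change $\varepsilon$ in each coefficient and an error of $\eta$ times the range of each row. Let $N$ be the total number of variables and constraints. For every fixed $\varepsilon>0$, and for $\eta$ as small as $2^{-(\log N)^{O(1)}}$, the running time is $2^{o(N)}$ times a polynomial in the input length. The method reduces the dense problem to a signed sum of sparse counting problems, which are solved by the algorithm of a recent preprint of Gaspers. Mixed 0–1 programs are covered as well.

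## 1. Introduction

Programs with linear complementarity constraints include linear bilevel programs and mixed 0–1 programs. This article asks whether their global solution, within a prescribed tolerance, requires a search of exponential size.

In [18], Thoai, Yamamoto and Yoshise subdivide the space of slack vectors and solve a relaxation on each cell. They obtain an approximate optimal solution after finitely many steps. Logical Benders decomposition is used in [8], and branch-and-cut in [19]. None of these methods has a subexponential bound. For 0–1 programs with $n$ variables and $O(n)$ dense constraints, the exact algorithm of [9] saves a constant fraction of the exponent $n$.

The Exponential Time Hypothesis was refuted in October 2026 in [2, 13]. Gaspers [6] extends these algorithms to weighted counting over any commutative ring, and [3, 11] apply them to covering by sets of bounded size. Applied directly to linear constraints, these tools reach systems with somewhat fewer than $N\sqrt{\log N}$ nonzero coefficients, together with $o(N/\log N)$ dense rows. A general instance, such as the test problems of [18], can have of the order of $N^2$ nonzero coefficients.

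We show that no sparsity is needed once a tolerance is allowed. For a linear objective, polyhedral constraints and bounded variables, our algorithm either proves infeasibility or finds an $(\varepsilon,\eta)$-optimal solution in the sense of Definition 2.1. For fixed $\varepsilon$ and $\eta\ge 2^{-(\log N)^{O(1)}}$, it takes time

$$2^{O\left(N(\log\log N)^3/(\log N)^{1/6}\right)}$$

times a polynomial in the input length (Theorem 4.5). The tolerance holds in every row, and no condition number is involved. To our knowledge, this is the first subexponential bound for dense instances at an arbitrarily small fixed tolerance, even for pure 0–1 programs. The running time rests on one external result, quoted from the preprint [6] as Theorem 4.2.

The main difficulty is that a sparse sample of the matrix evaluates most rows correctly at any given point, but not all of them. A search may therefore return a point that violates a few rows badly. We cancel such points exactly, by inclusion–exclusion over a hierarchy of samples. Each level doubles the sampling rate and halves the number of rows that can be involved. Every term of the expansion is therefore sparse.

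Several ingredients have precedents. The row sampling in Lemma 3.1 follows arguments of [4, 5], and it plays the role that width reduction [15] plays for clauses. The sampling of entries is in the spirit of [1], and we derandomize it by the method of [14]. The idea of sharing one accuracy budget among many noisy inputs comes from robust polynomials [16]. Recording a few sums as exponents of indeterminates is standard and is used in [6].

Section 2 formulates the problem and a discrete version of it. Section 3 constructs the sparse relaxation problems, and Section 4 assembles them into the algorithm. Section 5 contains consequences and an example.

## 2. Problem Formulation

The problem studied in [18] is

$$
(PC)\qquad \min f(z,\lambda)\quad\text{s.t.}\quad z\in Z,\ \ (z,\lambda)\in\Omega,\ \ Bz+d\le0,\ \ \lambda^\top(Bz+d)=0,\ \ \lambda\ge0 .
$$

We assume that $f$ is linear, that $Z$ and $\Omega$ are given by linear inequalities, and that bounds on $z$ and $\lambda$ are known. Introduce $w=-Bz-d$, write $z=z^+-z^-$ with $z^\pm\ge0$ and $z_j^+z_j^-=0$, and split each equation into two inequalities. This gives a problem of the form

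$$
(P)\qquad \min c^\top x\quad\text{s.t.}\quad a_i^\top x\le b_i\ \ (i=1,\dots,m),\quad x\in X,
$$

where

$$
X=\{x\in\mathbb R^n:\ 0\le x\le\bar x,\ \ x_jx_{j'}=0\ \ (\{j,j'\}\in\mathcal C),\ \ x_j\in\{0,\bar x_j\}\ \ (j\in\mathcal B)\}.
$$

The data are rational, $\bar x>0$, and no $a_i$ is zero. The index set $\mathcal B$ is empty for $(PC)$ and serves to include binary variables.

Put $N=n+m+|\mathcal C|$ and assume $N\ge4$. Let $f^*$ be the optimal value of $(P)$, with $f^*=+\infty$ if $(P)$ is infeasible. We write $|a|$ for the vector of absolute values of $a$, and $e$ for the vector of ones. Logarithms are binary, and $O^*$ hides a polynomial in the input length. The tolerances $\varepsilon$ and $\eta$ are taken from $\{1/2,1/4,1/8,\dots\}$.

**Definition 2.1.** Let $\tau(a,x)=\varepsilon|a|^\top x+\eta|a|^\top\bar x$. A point $x\in X$ is *$(\varepsilon,\eta)$-feasible* if

$$a_i^\top x\le b_i+\tau(a_i,x)\qquad(i=1,\dots,m).$$

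It is *$(\varepsilon,\eta)$-optimal* if, in addition, $c^\top x\le f^*+\tau(c,x)$.

This is the componentwise backward error of Oettli and Prager [12]. An $(\varepsilon,\eta)$-feasible point becomes exactly feasible when each $a_{ij}$ is changed by at most $\varepsilon|a_{ij}|$ and each $b_i$ by at most $\eta|a_i|^\top\bar x$. The bounds $\bar x$, including the bound on the multipliers, affect only the term with $\eta$.

We shall work with the following discrete problem.

> **Problem (D).** Given are sets $D_j\subset[0,1]$ of at most $q$ rational numbers each, where $q\ge\log(1/\eta)+2$, a set $\mathcal C$ of pairs, and rows $(a_i,b_i)$ with $\|a_i\|_1\le2$. Let $X_D$ consist of all $x\in\prod_jD_j$ with $x_jx_{j'}=0$ for $\{j,j'\}\in\mathcal C$. A *solution* is a point $x\in X_D$ with $a_i^\top x\le b_i$ for all $i$. It is *robust* if
> $$a_i^\top x+\varepsilon(|a_i|^\top x+\eta)\le b_i\qquad(i=1,\dots,m).$$
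> Either find a solution, or report correctly that no robust solution exists.

**Lemma 2.2.** *From the constraints of $(P)$ one can construct an instance of (D) with the same $N$, with tolerances $\varepsilon/4$ and $\eta$, and with $q=O(\varepsilon^{-1}\log(1/\eta))$, such that*

*(i) every solution of (D) gives an $(\varepsilon,\eta)$-feasible point of $(P)$, and*

*(ii) if $(P)$ is feasible, then (D) has a robust solution.*

*Proof.* Definition 2.1 is invariant under positive scaling of rows and variables, so assume $\bar x=e$ and $\|a_i\|_1=1$. Let $T$ be the least integer with $(1+\varepsilon/2)^{-T}\le\eta/2$. Take $D_j=\{0,1\}$ for $j\in\mathcal B$, and otherwise

$$D_j=\{0\}\cup\{(1+\varepsilon/2)^{-t}:t=0,\dots,T\}.$$

The rows of (D) are $a_i'=a_i-\varepsilon|a_i|$ and $b_i'=b_i+\eta$. This gives (i).

For (ii), round a feasible point $x^*$ down to a grid point $x$. Then $x\in X_D$ and $0\le x_j^*-x_j\le\varepsilon x_j/2+\eta/2$. Hence

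$$a_i^\top x\le b_i+\tfrac\varepsilon2|a_i|^\top x+\tfrac\eta2 .$$

Since $|a_i'|\le2|a_i|$, it follows that

$$b_i'-a_i'^\top x\ \ge\ \tfrac\varepsilon2|a_i|^\top x+\tfrac\eta2\ \ge\ \tfrac\varepsilon4\big(|a_i'|^\top x+\eta\big).\qquad\square$$

From here through Theorem 4.4, the symbols $a_i,b_i,\varepsilon,\eta$ refer to (D). Set

$$
k=\lceil(\log N)^{1/6}\rceil,\qquad h=\lceil\log(q\log N)\rceil,\qquad L=\lceil2\log\log N\rceil,
$$

$$
\gamma=\frac{\varepsilon}{4L+6},\qquad r_\ell=\Big\lceil\frac N{k2^\ell}\Big\rceil\quad(\ell=0,\dots,L).
$$

Our aim is to solve (D) in time $O^*(2^{O(h^3N/(\varepsilon^2k))})$. Complete enumeration takes time $O^*(2^{hN})$, which suffices if $N$ is bounded or $h^2/\varepsilon^2>k$. We may therefore assume that

$$N\text{ exceeds a suitable absolute constant, and}\quad h^2/\varepsilon^2\le k.\tag{2.1}$$

In particular,

$$L\le2h,\qquad k\le2^L,\qquad \log(N/r_\ell)=O(h),\qquad r_{\ell-1}\le2r_\ell,\qquad \sum_{\ell'\ge\ell}r_{\ell'}\le4r_\ell.\tag{2.2}$$

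## 3. Relaxation Problems

### 3.1. Scaling

The margin of a robust solution $x$ in row $i$ is proportional to $|a_i|^\top x+\eta$. This can be much smaller than $\|a_i\|_1$, so the problem must be rescaled before its rows are sampled.

A *frame* consists of

- a set $J$ of variables, with prescribed values $y_j\in D_j$ for $j\in J$,
- vectors $u\in(0,1]^n$ and $\sigma\in\mathbb R^m$ with $\sigma>0$, and
- a set $E$ of at most $r_L$ rows.

We require that the numbers $\alpha_{ij}=|a_{ij}|u_j/\sigma_i$ satisfy

$$\sum_j\min\{1,\alpha_{ij}\}\le4k\quad(i\notin E),\qquad\quad \max_j\alpha_{ij}\le1\quad(i\in E).\tag{3.1}$$

The frame *fits* a point $x$ if $x_j=y_j$ for $j\in J$, $x_j\le u_j$ for $j\notin J$, and $\sigma_i\le|a_i|^\top x+\eta$ for every $i$.

**Lemma 3.1.** *In time $O^*(2^{O(h^2N/k)})$ one can list $2^{O(h^2N/k)}$ frames such that every $x\in X_D$ is fitted by one of them.*

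*Proof.* Fix $x\in X_D$. We construct a fitting frame that has a short description.

Let $V=\{\eta,2\eta,4\eta,\dots,2\}$, so that $|V|\le q$. Choose $v_i\in V$ with $v_i\le|a_i|^\top x+\eta<2v_i$, and put $\beta_{ij}=|a_{ij}|/v_i$. For a multiset $S$ of rows define

$$u_j(S)=\min\Big\{1,\ 1\Big/\sum_{i\in S}\beta_{ij}\Big\},\qquad M_i(S)=\sum_j\min\{1,\beta_{ij}u_j(S)\},$$

where $1/0=+\infty$. Call row $i$ *heavy* if $M_i(S)>4k$. Enlarging $S$ never creates a heavy row.

Let $s=\lceil N/k\rceil$. If there are heavy rows, draw $i_0,i_1,\dots,i_s$ independently and uniformly from them. Let $S'$ be $S$ with $i_1,\dots,i_s$ added. With the convention $0/0=0$,

$$\min\{1,\beta_{i_0j}u_j(S')\}\le\frac{2\beta_{i_0j}}{\beta_{i_0j}+\beta_{i_1j}+\dots+\beta_{i_sj}}.$$

By symmetry, the right side has expectation at most $2/(s+1)$. Thus $\mathbb E\,M_{i_0}(S')\le2k$, and $i_0$ remains heavy with probability at most $1/2$. Some choice of $i_1,\dots,i_s$ therefore halves the number of heavy rows.

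Start from $S=\emptyset$ and repeat this step $2L$ times, or until no heavy row remains. The set $E$ of remaining heavy rows has at most $N4^{-L}\le r_L$ elements. Add these rows to $S$. Then

$$|S|\le s^*:=2Ls+r_L=O(hN/k).$$

Put $u=u(S)$. For $i\in E$ take $\sigma_i=v_i$. The second part of (3.1) holds because $i\in S$. For $i\notin E$ take the least $\sigma_i\in V$ that satisfies the first part of (3.1). Since row $i$ is not heavy, this value exists and is at most $v_i$.

Finally, let $J=\{j:x_j>u_j\}$ and $y_j=x_j$ for $j\in J$. Every $j\in J$ has $x_j\sum_{i\in S}\beta_{ij}>1$. Hence

$$|J|\le\sum_{i\in S}\frac{|a_i|^\top x}{v_i}\le2s^*.$$

This frame fits $x$. It is determined by $S$, the values $v_i$ for $i\in S$, the subset $E$ of $S$, the set $J$, and $y$. Since $s^*\ge N/k$, there are $(qk)^{O(s^*)}=2^{O(h^2N/k)}$ such descriptions. We enumerate them and discard those that do not give a frame. $\square$

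Now fix a frame. Replace $D_j$ by $\{y_j\}$ for $j\in J$ and by $D_j\cap[0,u_j]$ otherwise. Let $X'$ be the resulting subset of $X_D$. For $j\in J$, move the terms $a_{ij}y_j$ to the right-hand sides, and then set $a_{ij}=0$ and $u_j=1$. We keep the same notation for the new data.

The slacks of points of $X'$ are unchanged, (3.1) still holds, and $X'\subset[0,u]$. Define

$$s_i(x)=|a_i|^\top x+\sigma_i .$$

If the frame fits a robust solution $x^*$, then $x^*\in X'$ and

$$a_i^\top x^*+\tfrac\varepsilon2s_i(x^*)\le b_i\qquad(i=1,\dots,m).\tag{3.2}$$

### 3.2. Sparse rows

The next lemma concerns only the rows outside $E$.

**Lemma 3.2.** *Let vectors $g_i$ with $|g_i|\le2|a_i|$ be given, let $r\in\{r_0,\dots,r_L\}$, and put $\kappa=\lceil12N/(\gamma^2r)\rceil$. In time $O^*(2^{O(hN/k)})$ one can compute vectors $\hat g_i$ such that*

*(i) for every $x\in[0,u]$, fewer than $r$ rows satisfy $|(\hat g_i-g_i)^\top x|>\gamma s_i(x)$,*

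*(ii) each $\hat g_i$ has at most $8\kappa k+\log(8N)$ nonzero entries, and*

*(iii) any $r$ or fewer of the $\hat g_i$ together have at most $8\kappa kr+N+3=O(kN/\gamma^2)$ nonzero entries.*

*Proof.* Let $\pi_{ij}=\min\{1,\kappa\alpha_{ij}\}$. Independently for each entry, take $\hat g_{ij}=g_{ij}/\pi_{ij}$ with probability $\pi_{ij}$, and $\hat g_{ij}=0$ otherwise. If $\pi_{ij}=0$, then $g_{ij}=0$. Put

$$Y_{ij}=(\hat g_{ij}-g_{ij})u_j/\sigma_i .$$

This variable vanishes if $\pi_{ij}=1$. In all cases

$$\mathbb EY_{ij}=0,\qquad|Y_{ij}|\le2/\kappa,\qquad\mathbb EY_{ij}^2\le4\alpha_{ij}/\kappa.$$

Let $\theta=\kappa\gamma/4$. From $\exp(t)\le1+t+t^2$ for $|t|\le1$, we obtain

$$\mathbb E\exp\big(\theta(\pm Y_{ij}-\gamma\alpha_{ij})\big)\le1.\tag{3.3}$$

Define

$$\Phi_1=\exp(-\theta\gamma r)\sum_{|I|=r}\ \sum_{\chi\in\{-1,1\}^I}\ \prod_{j=1}^n\Big(1+\prod_{i\in I}\exp\big(\theta(\chi_iY_{ij}-\gamma\alpha_{ij})\big)\Big).$$

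Suppose that (i) fails at $x$. Then some set $I$ of $r$ rows and some signs $\chi$ satisfy

$$\sum_j\frac{x_j}{u_j}\sum_{i\in I}(\chi_iY_{ij}-\gamma\alpha_{ij})>\gamma r.$$

The left side is linear in $x$, so the inequality also holds at a vertex of $[0,u]$. The product over $j$ in $\Phi_1$ expands into one term for each vertex. Hence $\Phi_1>1$. On the other hand, (3.3) and $\theta\gamma r\ge3N$ give

$$\mathbb E\Phi_1\le\exp(-3N)\,3^m2^n\le1/4.$$

Let $\mathrm{nz}(I)$ be the number of nonzero entries of the $\hat g_i$ with $i\in I$. By (3.1), $\sum_j\pi_{ij}\le4\kappa k$. Therefore

$$\mathbb E\,2^{\mathrm{nz}(I)}\le\prod_{i\in I}\prod_j(1+\pi_{ij})\le2^{8\kappa k|I|}.$$

Consequently

$$\Phi_2=\frac1{8N}\sum_i2^{\mathrm{nz}(\{i\})-8\kappa k}+\sum_{|I|\le r}2^{\mathrm{nz}(I)-8\kappa kr-N-3}$$

has expectation at most $1/4$. It exceeds $1$ if (ii) or (iii) fails.

It remains to find an outcome with $\Phi_1+\Phi_2<1$. Fix the entries one at a time, each time choosing the value with the smaller conditional expectation of $\Phi_1+\Phi_2$. The sums have $2^{O(r\log(N/r))}=2^{O(hN/k)}$ terms. By independence, the conditional expectation of a term is obtained by replacing the factor belonging to each unfixed entry by its mean.

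It suffices to compute the conditional expectations within $1/(8N^2)$, which takes polynomially many bits. There are at most $N^2$ steps, so the final value is at most $1/2+1/4<1$. $\square$

### 3.3. A hierarchy of tests

For $\ell=0,\dots,L+1$, put $t_\ell=2\gamma(L+1-\ell)$ and

$$F_{i\ell}(x)=a_i^\top x+t_\ell s_i(x)-b_i .$$

The constraints $F_{i\ell}\le0$ weaken as $\ell$ grows, and $F_{i,L+1}\le0$ is the original constraint.

For $\ell\le L$, apply Lemma 3.2 with $g_i=a_i+t_\ell|a_i|$ and $r=r_\ell$. For $i\notin E$ define

$$\hat F_{i\ell}(x)=\hat g_i^\top x+t_\ell\sigma_i-b_i .$$

At the last level we round instead of sampling. For every row let $H_i=\{j:\alpha_{ij}>1\}$. By (3.1), $|H_i|\le4k$. With $\omega_i=\gamma\sigma_i/N$, define

$$\hat F_{i,L+1}(x)=\sum_{j\in H_i}a_{ij}x_j+\omega_i\sum_{j\notin H_i}\Big\lceil\frac{a_{ij}x_j}{\omega_i}\Big\rceil-b_i .\tag{3.4}$$

Then

$$0\le\hat F_{i,L+1}(x)-F_{i,L+1}(x)\le\gamma\sigma_i.\tag{3.5}$$

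Say that row $i$ is *misjudged* at level $\ell$ and point $x$ if $\hat F_{i\ell}$ is defined and $|\hat F_{i\ell}(x)-F_{i\ell}(x)|>\gamma s_i(x)$. At every $x\in X'$, fewer than $r_\ell$ rows are misjudged at level $\ell\le L$. None is misjudged at level $L+1$.

A *waiver* is a sequence $G=(G_0,\dots,G_L)$ of sets of rows with $E\subset G_\ell$ and $|G_\ell\setminus E|\le r_\ell$. Put $G_{L+1}=\emptyset$. Given a waiver, row $i$ *passes* level $\ell$ at $x$ if $i\in G_\ell$ or $\hat F_{i\ell}(x)\le0$. Otherwise it *fails*. Let

$$\Gamma=\{x\in X':\text{every row passes every level at }x\}.$$

For a sequence $I=(I_1,\dots,I_{L+1})$ of disjoint sets of rows, consider the system

$$
(R(I))\qquad
\begin{aligned}
&x\in X',\\
&\text{every row passes level }0,\\
&\text{each }i\in I_\ell\text{ passes all levels below }\ell\text{ and fails level }\ell\quad(\ell=1,\dots,L+1).
\end{aligned}
$$

If all $I_\ell$ are empty, this is a sparse relaxation of the system defining $\Gamma$. The other choices of $I$ describe points that this relaxation accepts wrongly. Let $Z(I)$ be the number of solutions of $(R(I))$. Let $\mathcal I$ be the family of sequences with $|I_\ell|\le4r_{\ell-1}$ for all $\ell$.

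**Theorem 3.3.**

*(i) Every point of $\Gamma$ is a solution of (D).*

*(ii) If the frame fits a robust solution $x^*$, then $x^*\in\Gamma$ for some waiver.*

*(iii) For every frame and every waiver,*

$$|\Gamma|=\sum_{I\in\mathcal I}(-1)^{|I_1|+\dots+|I_{L+1}|}Z(I).\tag{3.6}$$

*The identity remains valid if $X'$ is replaced by any subset of it.*

*Proof.* (i) No row is waived at level $L+1$, so this follows from (3.5).

(ii) By (3.2) and the choice of $\gamma$,

$$F_{i\ell}(x^*)\le(t_0-\varepsilon/2)s_i(x^*)=-\gamma s_i(x^*).$$

Hence $\hat F_{i\ell}(x^*)\le0$ whenever it is defined and row $i$ is not misjudged. Let $G_\ell$ consist of $E$ and the rows misjudged at level $\ell$ and point $x^*$.

(iii) Let $P_{i\ell}(x)$ be the indicator that row $i$ passes level $\ell$. Splitting according to the first failure gives

$$\prod_{\ell=0}^{L+1}P_{i\ell}=P_{i0}-\sum_{\ell=1}^{L+1}P_{i0}\cdots P_{i,\ell-1}(1-P_{i\ell}).$$

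Multiply these identities over all rows and sum over $x\in X'$. This gives (3.6) with the sum taken over all sequences of disjoint sets. It remains to show that $Z(I)=0$ for $I\notin\mathcal I$.

Let $x$ solve $(R(I))$, and let $i\in I_\ell\setminus G_{\ell-1}$. Then $\hat F_{i,\ell-1}(x)\le0<\hat F_{i\ell}(x)$. If row $i$ were misjudged at neither of these two levels, we would have

$$\hat F_{i\ell}(x)\le F_{i\ell}(x)+\gamma s_i(x)=F_{i,\ell-1}(x)-\gamma s_i(x)\le\hat F_{i,\ell-1}(x),$$

which is a contradiction. So every row of $I_\ell$ lies in $G_{\ell-1}$ or is misjudged at one of the two levels. There are at most $2r_{\ell-1}$ rows of each kind. Hence $|I_\ell|\le4r_{\ell-1}$.

The argument applies to each $x$ separately, which proves the last assertion. $\square$

## 4. The Algorithm

Theorem 3.3 leads to the following method for Problem (D).

### 4.1. Signed Counting Algorithm (SCA)

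⟨⟨Initialization⟩⟩

If (2.1) does not hold, solve (D) by enumeration and stop. Otherwise list the frames of Lemma 3.1.

⟨⟨Iteration for each frame⟩⟩

(i) Form $X'$ and the functions $\hat F_{i\ell}$.

(ii) For every waiver, compute $Z(I)$ for all $I\in\mathcal I$ as described in Section 4.2, and obtain $|\Gamma|$ from (3.6).

(iii) If $|\Gamma|=0$ for every waiver, go to the next frame.

(iv) Otherwise keep a waiver with $|\Gamma|>0$. For $j=1,\dots,n$, fix $x_j$ at a value for which the count (3.6) remains positive, leaving the tests unchanged. Return the resulting point and stop.

⟨⟨Termination⟩⟩

If no frame is left, report that there is no robust solution.

**Lemma 4.1.** *(SCA) solves Problem (D).*

*Proof.* By Theorem 3.3(iii), the counts are exact. Step (iv) therefore returns a point of $\Gamma$, which is a solution by Theorem 3.3(i). If a robust solution exists, Lemma 3.1 and Theorem 3.3(ii) give a listed frame and a waiver with $\Gamma\ne\emptyset$. $\square$

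### 4.2. Evaluation of one term

Let $\mathcal R$ be a commutative ring with identity, and let the variables range over finite sets $D_j$. A *factor* is an $\mathcal R$-valued function of some of the variables. Its *width* is the sum of $\log|D_j|$ over those variables. The *partition function* of a family of factors is the sum, over all assignments, of the product of the factors.

**Theorem 4.2** (Gaspers [6, Theorem 27], extending [2, 13]). *Suppose that the widths of the factors are at most $W_0$ and have sum $W$. Apart from reading the input, the partition function can be computed deterministically with*

$$2^{O\left(W/\sqrt{\log(2+W/W_0)}\right)}$$

*operations. A ring operation or an evaluation of a factor counts as one operation, and the hidden constant does not depend on $\mathcal R$.*

**Lemma 4.3.** *For $I\in\mathcal I$, the number $Z(I)$ can be computed in time $O^*(2^{O(h^3N/(\varepsilon^2k))})$. The same holds after some variables have been fixed.*

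*Proof.* Represent each complementarity condition, and each condition of $(R(I))$ at a level $\ell\le L$, by a factor with values $0$ and $1$. We first bound the widths of these factors.

At level $0$, the rows can be split into $k$ groups of at most $r_0$ rows. By Lemma 3.2(iii), they have $O(k^2N/\gamma^2)$ nonzero entries in total.

A level $\ell$ with $1\le\ell\le L$ involves only the rows of $I_\ell\cup\dots\cup I_{L+1}$. By (2.2), there are at most $32r_\ell$ of them. They have $O(kN/\gamma^2)$ nonzero entries at that level.

Each variable has width at most $h$. Moreover, $L=O(k)$ and $1/\gamma=O(h/\varepsilon)$. Including the complementarity conditions, the total width is therefore

$$W=O(h^3k^2N/\varepsilon^2).\tag{4.1}$$

By Lemma 3.2(ii) and (2.1), every factor has width at most $W_0=(\log N)^{O(1)}$.

The conditions at level $L+1$ may be dense, but they concern only the rows of $I^*=I_{L+1}$, and

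$$|I^*|\le4r_L=O\big(N/(k\log^2N)\big).$$

Enumerate the values of the variables in $\bigcup_{i\in I^*}H_i$. There are at most $q^{4k|I^*|}=2^{O(hN/k)}$ choices. Once these values are fixed, (3.4) shows that the failure of a row $i\in I^*$ at level $L+1$ depends only on the integer

$$T_i(x)=\sum_{j\notin H_i}\lceil a_{ij}x_j/\omega_i\rceil .$$

Since $|a_{ij}|x_j\le\sigma_i$ for $j\notin H_i$, we have $|T_i(x)|\le2N^2/\gamma$. Put $Q=\lceil4N^2/\gamma\rceil+1$, and take

$$\mathcal R=(\mathbb Z/2^{hN+1}\mathbb Z)[\,\xi_i:i\in I^*\,]\big/(\xi_i^Q-1:i\in I^*).$$

For every variable $x_j$ add the one-variable factor

$$\prod_{i\in I^*:\ j\notin H_i}\xi_i^{\lceil a_{ij}x_j/\omega_i\rceil}.$$

These factors do not change the bound (4.1).

In the partition function, the coefficient of $\prod_i\xi_i^{T_i}$ counts the points that satisfy all the sparse conditions and have the given values $T_i$. The exponents determine these values, by the choice of $Q$. The counts are at most $q^n<2^{hN+1}$, so they too are recovered exactly. Add the coefficients for which every row of $I^*$ fails level $L+1$, and sum over the enumerated values. The result is $Z(I)$.

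A ring element has $Q^{|I^*|}=2^{O(N/k)}$ coefficients. A ring operation or an evaluation of a factor thus takes time $O^*(2^{O(N/k)})$.

If $W\le\sqrt N$, Theorem 4.2 uses $2^{O(\sqrt N)}$ operations. Otherwise $\log(2+W/W_0)=\Omega(\log N)$. Since $k^3=O(\sqrt{\log N})$, the exponent in Theorem 4.2 is then $O(h^3N/(\varepsilon^2k))$ by (4.1). $\square$

### 4.3. Running time of (SCA)

**Theorem 4.4.** *Problem (D) can be solved deterministically in time $O^*(2^{O(h^3N/(\varepsilon^2k))})$.*

*Proof.* Correctness is Lemma 4.1, and we may assume (2.1). There are $2^{O(h^2N/k)}$ frames. For each frame, Step (i) takes time $O^*(2^{O(hN/k)})$ by Lemma 3.2. By (2.2), the number of waivers and the size of $\mathcal I$ are both at most

$$2^{O\left(\sum_\ell r_\ell\log(N/r_\ell)\right)}=2^{O(hN/k)}.$$

Step (iv) evaluates (3.6) at most $nq$ more times. Multiplying these bounds by that of Lemma 4.3 proves the theorem. $\square$

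We now return to Problem $(P)$ and obtain the main result.

**Theorem 4.5.** *Let an instance of $(P)$ and tolerances $\varepsilon,\eta$ be given, and put $\bar h=\log\big(\varepsilon^{-1}\log(1/\eta)\log N\big)$. There is a deterministic algorithm with running time*

$$O^*\Big(2^{\,O\left(N\bar h^3\varepsilon^{-2}(\log N)^{-1/6}\right)}\Big)$$

*that either reports correctly that $(P)$ is infeasible, or returns an $(\varepsilon,\eta)$-feasible point $x$ and a number $\mu$ with*

$$\mu\le f^*,\qquad c^\top x\le\mu+\tau(c,x).$$

*In particular, $x$ is $(\varepsilon,\eta)$-optimal. If $\varepsilon$ is fixed and $\eta\ge2^{-(\log N)^{O(1)}}$, the exponent is*

$$O\big(N(\log\log N)^3/(\log N)^{1/6}\big)=o(N).$$

*Proof.* If $c=0$, apply Lemma 2.2 and Theorem 4.4 once, and take $\mu=0$. Otherwise put $\rho=|c|^\top\bar x$.

To *test* a number $\vartheta$, append the row $c^\top x\le\vartheta$ to $(P)$, apply Lemma 2.2 with tolerances $\varepsilon$ and $\eta/2$, and run (SCA). A negative answer implies $f^*>\vartheta$. A positive answer gives an $(\varepsilon,\eta)$-feasible point with

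$$c^\top x\le\vartheta+\varepsilon|c|^\top x+\eta\rho/2.$$

First test $\rho$. If the answer is negative, then $(P)$ is infeasible. Otherwise start from $\mu=-\rho$ and $\nu=\rho$, and test the midpoint of $[\mu,\nu]$ repeatedly. After a negative answer replace $\mu$ by the midpoint. After a positive answer replace $\nu$ by it and store the point found.

Throughout, $\mu\le f^*$, and the stored point comes from the test of $\nu$. After $\log(4/\eta)$ steps we have $\nu-\mu\le\eta\rho/2$. The stored point then has the required properties.

Each instance of (D) has $h=O(\bar h)$. The number of tests and the encoding length of the grids contribute a factor $2^{O(\bar h)}$, which is absorbed by the stated bound. $\square$

**Remark 4.6.** Any subexponential algorithm for this task refutes the Exponential Time Hypothesis, so the use of a result such as Theorem 4.2 is to be expected. Given a 3-CNF formula, take one variable in $[0,1]$ for each literal and make opposite literals complementary. Require the variables of each clause to sum to at least $1$. For $\eta\le1/4$, every $(\varepsilon,\eta)$-feasible point has a positive literal in each clause, and thus gives a satisfying assignment. By the sparsification lemma [10], it suffices to consider formulas with linearly many clauses.

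**Remark 4.7.** The theorem has the following limits.

- The number $N$ counts all variables and constraints, not only the complementary pairs.
- An $(\varepsilon,\eta)$-feasible point of an ill-conditioned problem need not be close to a feasible point.
- The bounds $\bar x$ may overestimate the solution by a quasi-polynomial factor, since $\eta$ can be reduced to compensate. Our estimate is not subexponential for exponentially small $\eta$.
- The result is asymptotic, and we make no claim about practical speed.

## 5. Consequences and an Illustrative Example

The first consequence concerns 0–1 programs, for which the absolute error can be removed.

**Corollary 5.1.** *Fix $\varepsilon>0$ and $C\ge1$. Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, put $N=m+n$, and assume $|a_{ij}|\le2^{(\log N)^C}$. In time $O^*(2^{o(N)})$ one can either report correctly that $Ax\le b$ has no 0–1 solution, or find $x\in\{0,1\}^n$ with $Ax\le b+\varepsilon|A|x$.*

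*Proof.* Zero rows are checked directly, and we may assume $\varepsilon\in\{1/2,1/4,\dots\}$. Apply Theorem 4.5 with $\varepsilon/2$ and the largest admissible $\eta$ for which $\eta\|a_i\|_1\le\varepsilon/2$ in every row. The point returned satisfies

$$a_i^\top x-b_i\le\tfrac\varepsilon2\big(|a_i|^\top x+1\big).$$

If $|a_i|^\top x\ge1$, the right side is at most $\varepsilon|a_i|^\top x$. Otherwise $|a_i|^\top x=0$, and the left side is an integer smaller than $1$, hence nonpositive. $\square$

The approximate solutions of [18, Definition 4.5] place the error elsewhere. They satisfy the linear constraints exactly, have objective value at most $f^*$, and have a small complementarity gap. Under an error bound, one additional linear program produces such a solution.

Let $\mathcal B=\emptyset$, and put

$$Y_\vartheta=\{x\in[0,\bar x]:\ a_i^\top x\le b_i\ \ (i=1,\dots,m),\ \ c^\top x\le\vartheta\}.$$

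Call $H\ge1$ an *error constant* if it has the following property. Whenever $Y_\vartheta\ne\emptyset$ and a point $x\in[0,\bar x]$ violates each row $a$ of this system by at most $t|a|^\top\bar x$, some $x'\in Y_\vartheta$ satisfies $|x'-x|\le Ht\bar x$. A finite error constant exists by Hoffman's theorem [7], although it may be large.

**Corollary 5.2.** *Fix $H\ge1$ and $\delta\in(0,1)$. Suppose that $(P)$ is feasible, $\mathcal B=\emptyset$, and $H$ is an error constant. In time $O^*(2^{o(N)})$ one can find $x'\in[0,\bar x]$ that satisfies all linear constraints exactly and has*

$$c^\top x'\le f^*,\qquad x'_jx'_{j'}\le\delta\,\bar x_j\bar x_{j'}\quad(\{j,j'\}\in\mathcal C).$$

*Proof.* Apply Theorem 4.5 with fixed $\varepsilon=\eta\le\delta/(2H)$. The resulting point $x$ violates each row $a$ of the nonempty system $Y_{f^*}$ by at most $(\delta/H)|a|^\top\bar x$. Hence $Y_{f^*}$ contains a point within $\delta\bar x$ of $x$.

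Minimize $c^\top x'$ subject to the linear constraints, $0\le x'\le\bar x$, and $|x'-x|\le\delta\bar x$. The minimum is at most $f^*$. One coordinate of $x$ vanishes in each complementary pair, which gives the bound on the products. $\square$

Finally, we compare Theorem 4.5 with subdivision methods on the problem

$$
\begin{aligned}
\min\quad&e^\top z\\
\text{s.t.}\quad&\lambda+w=e,\qquad -z\le\lambda-w\le z,\\
&\lambda^\top w=0,\qquad z,\lambda,w\in[0,1]^p .
\end{aligned}\tag{5.1}
$$

Here $N=O(p)$ and $f^*=p$. At an $(\varepsilon,\eta)$-feasible point, the nonzero member of each pair $(\lambda_j,w_j)$ is at least $1-\varepsilon-2\eta$. Hence $z_j\ge1-3\varepsilon-5\eta$. With $\varepsilon=\eta=1/64$, Theorem 4.5 therefore returns, in time $2^{o(p)}$, a lower bound

$$\mu\ge(1-4\varepsilon-6\eta)p>3p/4 .$$

Each relaxation in [18] replaces complementarity by a condition $(\lambda,w)\in K$, where $K$ is a convex set determined by the cell. At every iteration these sets cover all feasible pairs $(\lambda,w)$. A standard midpoint argument (compare [17]) shows that no subdivision rule reaches the same lower bound with subexponentially many cells.

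**Proposition 5.3.** *Let convex sets $K_1,\dots,K_T$ cover the feasible pairs $(\lambda,w)$ of (5.1). Suppose that, for every $t$, replacing $\lambda^\top w=0$ by $(\lambda,w)\in K_t$ gives an optimal value greater than $3p/4$. Then $T\ge2^{0.18p}$.*

*Proof.* The feasible pairs are $(v,e-v)$ with $v\in\{0,1\}^p$. Suppose that $K_t$ contains the pairs for two vectors at Hamming distance $\Delta$. Their midpoint, with $z=|\lambda-w|$, is feasible for the relaxation and has objective value $p-\Delta$. Thus $\Delta<p/4$. Each $K_t$ therefore contains at most

$$\sum_{i\le p/4}\binom pi\le2^{0.82p}$$

of the $2^p$ feasible pairs. $\square$
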